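# The Satisfiability Threshold of Random Workflows with Superlinearly Many Not-Equals Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for the workflow satisfiability problem (WSP) are benchmarked at a phase transition whose position is known only from experiments and a heuristic estimate. We ask where this transition lies as the number $k$ of steps grows. We study the generator used by Karapetyan et al. (JAIR 2019), with $n\ge k$ users, $e$ not-equals constraints, and $\gamma\sim\alpha k$ constraints of each of the types at-most-3 and at-least-3, with scopes of five steps and fixed $\alpha>0$.

The answer changes abruptly at $\alpha^*=0.44166\ldots$, a known orientability threshold of random hypergraphs. For $\alpha<\alpha^*$, the probability of satisfiability falls to one half at $e\sim\frac12\left(\frac{\ln 2}{5\alpha}\right)^{1/6}k^{11/6}$, and almost all instances can be decided in polynomial time. For $\alpha>\alpha^*$, some $O(k)$ not-equals constraints already make almost all instances unsatisfiable; here we prove only an upper bound. Hence $\alpha^*$ is the exact satisfiability threshold whenever $k\ll e\ll k^{11/6}$. In that range, almost all instances above the threshold can be refuted in time $2^{o(k)}$. In contrast, for $e=o(k^{11/6})$, with high probability every refutation by Pattern Backtracking has $2^{\Theta(k\log k)}$ nodes, whatever the branching heuristic. We prove the corresponding results for at-most-$r$ and at-least-$r$ constraints on $q$ steps, for all fixed $q>r\ge2$.

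## 1. Introduction

Random instances taken from a phase transition (PT) are a standard test of search algorithms in artificial intelligence. To extrapolate from such a test, one needs to know how the transition moves as the instances grow, and what makes them unsatisfiable. In this paper, we study these questions for a benchmark from access control.

The *workflow satisfiability problem* (WSP) asks for an assignment of authorised users to $k$ steps that obeys given constraints (Wang & Li, 2010). If the constraints ignore the identities of the users, then only the *pattern* of an assignment matters to them, that is, the partition of the steps into blocks performed by one user. This makes the problem solvable in time $2^{O(k\log k)}$ times a polynomial (Cohen et al., 2014), which is optimal in the worst case under the Strong Exponential Time Hypothesis (Gutin & Wahlström, 2016).

Karapetyan, Parkes, Gutin, and Gagarin (2019) developed the Pattern Backtracking (PBT) algorithm and made the first PT study of the WSP, using the generator of Cohen et al. (2016). They fixed the number $\gamma$ of at-most and of at-least constraints, and measured the number $e_{50}$ of not-equals constraints at which half of the instances are satisfiable. They also gave a heuristic estimate of $e_{50}$, and fitted the function $2^{k\log_2k/13.2}$ to the running time of PBT. Karapetyan and Gutin (2021) continued the experimental study. We know of no rigorous result on the position of this transition.

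Our contributions are as follows. We state them here for at-most-3 and at-least-3 constraints on five steps, with $n\ge k$ users and $\gamma/k\to\alpha>0$. We write *whp* for "with probability tending to 1 as $k\to\infty$".

1. **The position of the transition.** With $\alpha^*=0.44166\ldots$,
$$e_{50}\sim\frac12\Big(\frac{\ln2}{5\alpha}\Big)^{1/6}k^{11/6}\quad\text{if }\alpha<\alpha^*,\qquad e_{50}=O(k)\quad\text{if }\alpha>\alpha^*.$$
If the number $e$ of not-equals constraints satisfies $e/k\to\infty$ and $e=o(k^{11/6})$, the instance is whp satisfiable for $\alpha<\alpha^*$ and whp unsatisfiable for $\alpha>\alpha^*$.

2. **Algorithms on both sides.** For $\alpha<\alpha^*$ and any $e$, including $e_{50}$, a polynomial-time algorithm whp decides the instance. For $\alpha>\alpha^*$ and $e/k$ sufficiently large, the instance can whp be refuted in time $k^{O(1)}\exp(O(k^2/e))$.

3. **The growth rate of PBT.** For any $\alpha$ and $e=o(k^{11/6})$, whp every refutation by PBT has $2^{\Theta(k\log k)}$ nodes. This holds for every branching heuristic, and even if pruning looks ahead by a small constant fraction of the steps. It covers the setting $\gamma=k$, $e=e_{50}$ of the experiments, and proves the form of the fitted function.

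The constant $\alpha^*$ has a simple explanation. An at-most-3 constraint needs two coincidences of users among its five steps. In a sparse random instance, a small block supplies at most about one coincidence per step. Blocks of linear size can do better, but superlinearly many not-equals constraints forbid them. So, in effect, each at-most constraint needs two steps of its own, and Lelarge (2012) found the density up to which this is possible. Most of our work concerns the converse. We have to turn such an allocation into a pattern whose blocks have bounded size and avoid as many as $k^{11/6}$ not-equals constraints.

The closest earlier results concern avoiding giant components in random graphs. Bohman and Kim (2006) found a sharp threshold for such a problem, and Spöhel, Steger, and Thomas (2010) showed that the threshold for colouring edges without a monochromatic giant component equals an orientability threshold. Our use of density to force a large block follows the same principle. Connamacher and Molloy (2012) found the exact threshold of another NP-complete random constraint problem. Achlioptas et al. (2001) showed that local flaws can govern the asymptotics of a random benchmark, as they do here below $\alpha^*$.

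### 1.1 Structure of the paper

Section 2 defines the model and states Lelarge's theorem. Section 3 studies the at-most constraints alone. Sections 4 and 5 treat densities above and below $\alpha^*$, respectively. Section 6 analyses PBT, and Section 7 discusses what remains open.

## 2. Background

Throughout, we fix integers $q>r\ge2$ and put
$$\ell=q-r,\qquad \kappa=\binom{r+1}{2}.$$
The benchmark has $q=5$ and $r=3$, so $\ell=2$ and $\kappa=6$.

### 2.1 The WSP and Patterns

An instance has a set $S$ of $k$ steps, a set $U$ of $n$ users, a list $A(u)\subseteq S$ for each user $u$, and some constraints. Each constraint $c$ has a scope $T_c\subseteq S$. A *not-equals* constraint requires its two steps to have different users. An *at-most* (*at-least*) constraint requires its $q$ steps to have at most (at least) $r$ distinct users.

A *pattern* on $T\subseteq S$ is a partition of $T$ into non-empty *blocks*. It is *eligible* if giving distinct users to its blocks satisfies all constraints with scope contained in $T$. It is *authorised* if its blocks $B$ can be matched to distinct users $u$ with $B\subseteq A(u)$. It is *valid* if it is both. A restriction of a valid pattern is valid. The instance is *satisfiable* if there is a valid pattern on $S$.

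### 2.2 The Instance Generator

The generator $\mathit{WIG}(k,n,e,\gamma)$ makes the following independent choices.

1. For each user, it picks a size uniformly from $\{1,\dots,\lfloor k/2\rfloor\}$ and then a uniformly random list of that size.
2. The not-equals constraints form a uniformly random graph $G$ on $S$ with $e$ edges.
3. There are $\gamma$ at-most and $\gamma$ at-least constraints, each with a uniformly random scope of size $q$.

We always assume that $n\ge k$ and $\gamma/k\to\alpha\in(0,\infty)$. Whp no scope is repeated, so forbidding repetitions would not affect our results. Let $e_{50}$ be the least $e$ for which the probability of satisfiability is at most $1/2$.

Put $p=e/\binom k2$. Any $m$ given pairs are all edges of $G$ with probability at most $p^m$, and all non-edges with probability at most $(1-p)^m$. The words *independent set* and *clique* always refer to $G$.

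Let $H$ be the set of at-most constraints, and put $N(F)=\bigcup_{c\in F}T_c$ for $F\subseteq H$. Let $\Gamma$ be the graph on $S$ in which two steps are adjacent if they share an at-most scope. *Distances*, *balls* and *connected sets* of steps always refer to $\Gamma$.

### 2.3 Connection with Hypergraph Orientation

We call $H$ *orientable* if each constraint can be given $\ell$ steps of its scope with no step given twice. By Hall's theorem, this holds if and only if $|N(F)|\ge\ell|F|$ for all $F\subseteq H$. We use the unit-capacity case of Theorem 1 of Lelarge (2012).

**Theorem 2.1 (Lelarge).** *Write $x=1-\exp(-\xi)$. Let $\xi$ be the unique positive solution of*
$$q\,\big(1-(1+\xi)\exp(-\xi)\big)\Pr[\mathrm{Bin}(q-1,x)\ge r]=\xi\;\mathbb E\max\{\mathrm{Bin}(q,x)-r,\,0\},$$
*and put*
$$\alpha^*=\frac{\xi}{q\Pr[\mathrm{Bin}(q-1,x)\ge r]}.$$
*Then a set of $\lfloor\alpha k\rfloor$ random scopes is whp orientable if $\alpha<\alpha^*$, and whp not orientable if $\alpha>\alpha^*$.*

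Clearly $\alpha^*\le1/\ell\le1$. For $q=5$ and $r=3$, we have $\xi\approx2.011$ and $\alpha^*=0.44166\ldots$

For rational $\lambda>0$ and $X\subseteq S$, a set $F$ maximising $\lambda|F|-|N(F)\setminus X|$ can be found by a minimum cut computation. The network has arcs of capacity $\lambda$ from the source to the constraints, infinite arcs from each $c$ to the steps of $T_c\setminus X$, and unit arcs from the steps to the sink.

## 3. Structure of the At-Most Constraints

In this section, we show that Hall's condition holds or fails by a wide margin when $\alpha\ne\alpha^*$. The number of coincidences supplied by a set $B\subseteq S$ is
$$w(B)=\sum_{c\in H}\max\{|T_c\cap B|-1,\,0\}.$$

**Proposition 3.1.** *Let $\gamma\le ak$ and $C=\exp(1+2^qa)$. For $1\le j\le k$ and real $m$, the expected number of sets $B$ of size $j$ with $w(B)\ge m$ is at most $C^j(j/k)^{m-j}$.*

*Proof.* Fix $B$ and put $z=k/j\ge1$. A random scope has $i$ steps in $B$ with probability at most $\binom qi z^{-i}$. Hence
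$$\mathbb E\,z^{w(B)}\le\Big(1+\sum_{i\ge2}\binom qi z^{-i}z^{i-1}\Big)^{\gamma}\le\exp(2^qaj).$$
Markov's inequality gives $\Pr[w(B)\ge m]\le z^{-m}\exp(2^qaj)$. There are at most $\exp(j)z^j$ choices of $B$. ∎

**Proposition 3.2.** *Let $\gamma\le ak$. There is $\beta=\beta(q,r,a)\in(0,1)$ such that whp every $F\subseteq H$ with $|N(F)|\le\beta k$ satisfies $|N(F)|\ge(\ell+\frac12)|F|$.*

*Proof.* Put $\varepsilon=1/(2\ell+1)$ and choose $\beta$ with $C\beta^\varepsilon\le1/2$. If $F$ is a counterexample, then
$$w(N(F))\ge(q-1)|F|\ge(\ell+1)|F|>(1+\varepsilon)|N(F)|.$$
By Proposition 3.1, a counterexample exists with probability at most $\sum_{1\le j\le\beta k}(C(j/k)^\varepsilon)^j$. The $j$th term is at most $2^{-j}$ and tends to 0 for fixed $j$. So the sum tends to 0. ∎

**Proposition 3.3.** *Let $\beta$ be given by Proposition 3.2 for $a=2$.*

*(a) If $\alpha<\alpha^*$, there is an integer $t\ge4$ such that whp $|N(F)|\ge(\ell+2/t)|F|$ for all $F\subseteq H$.*

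*(b) If $\alpha>\alpha^*$ and $\Delta=\min\{1,\alpha-\alpha^*\}$, then whp the first $\min\{\gamma,2k\}$ constraints of $H$ contain a set $F$ with $\ell|F|\ge|N(F)|+\beta^q\Delta k/8$.*

*Proof.* (a) Choose $\alpha'\in(\alpha,\alpha^*)$ and $t\ge4$ with $2/t\le\beta^q(\alpha'-\alpha)/2$. Suppose that $H$ has the property in Proposition 3.2 but contains a set $F$ with $|N(F)|<(\ell+2/t)|F|$. Then $|N(F)|>\beta k$.

Fix such an $F$, and add new random scopes until there are $\lfloor\alpha'k\rfloor$. Each new scope lies in $N(F)$ with probability at least $\beta^q-o(1)$, so whp at least $2k/t$ of them do. Since $|F|\le\gamma\le k$ for large $k$, these scopes together with $F$ violate Hall's condition. By Theorem 2.1, our supposition therefore has probability $o(1)$.

(b) By Theorem 2.1, whp the first $\lfloor(\alpha^*+\Delta/2)k\rfloor$ constraints contain a set $F$ with $|N(F)|<\ell|F|$. By Proposition 3.2, whp $|N(F)|>\beta k$. Then whp at least $\beta^q\Delta k/8$ of the next $\lfloor\Delta k/4\rfloor$ scopes lie in $N(F)$. Add them to $F$. ∎

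## 4. Instances above the Critical Density

In this section, we give a certificate of unsatisfiability that uses only the at-most and not-equals constraints. A *candidate block* is a non-empty set of steps that is connected and independent.

**Proposition 4.1.** *Let $\emptyset\ne F\subseteq H$ and $\rho=\ell|F|/|N(F)|$. If every candidate block $B$ has $w(B)<\rho|B|$, then the instance is unsatisfiable.*

*Proof.* Suppose that there is an eligible pattern on $S$. Restrict it to $N(F)$ and split each block into its connected components. This partitions $N(F)$ into candidate blocks. Each scope of $F$ still meets at most $r$ blocks, since its steps are pairwise adjacent in $\Gamma$. It therefore contributes at least $q-r=\ell$ to $\sum_Bw(B)$. Hence $\sum_Bw(B)\ge\ell|F|=\rho\sum_B|B|$, a contradiction. ∎

**Theorem 4.2.** *There is a constant $L=L(q,r)$ with the following property. Let $\alpha>\alpha^*$, $\Delta=\min\{1,\alpha-\alpha^*\}$ and $e\ge k\exp(L/\Delta)$. Then whp the instance is unsatisfiable. Moreover, an algorithm that never rejects a satisfiable instance whp rejects it in time $k^{O(1)}\exp(O(k^2/e))$.*

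*Proof.* Keep only the first $\min\{\gamma,2k\}$ at-most constraints, and define $H$, $\Gamma$ and $w$ from these. Let $C$ and $\beta$ correspond to $a=2$, and put $\varepsilon=\beta^q\Delta/8$.

The algorithm finds $F$ maximising $\ell|F|-|N(F)|$, lists all candidate blocks, and rejects if Proposition 4.1 applies. By Proposition 3.3(b), whp $F\neq\emptyset$ and $\rho\ge1+\varepsilon$. So it suffices to show that whp no non-empty independent set $B$ has $w(B)\ge(1+\varepsilon)|B|$.

Singletons have $w=0$. Put $d=e/k$. A set of size $j\ge2$ is independent with probability at most
$$\exp(-pj^2/4)\le\exp\big(-dj^2/(2k)\big).$$
By Proposition 3.1, the expected number of offending sets of size $j$ is at most
$$\Big(C(j/k)^\varepsilon\exp\big(-dj/(2k)\big)\Big)^j.\tag{1}$$
Since $y^\varepsilon\le\exp(y)$ for $y\ge0$, the base in (1) is at most $C(2/d)^\varepsilon$. Take $L=8\beta^{-q}\ln(4C)$. Then $d^\varepsilon\ge4C$, so (1) is at most $2^{-j}$. It also tends to 0 for fixed $j$, so its sum over $j$ tends to 0.

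It remains to bound the running time. Every candidate block of size $j\ge2$ arises from one of size $j-1$ by adding a step. So they can be listed in polynomial time per block. A connected set of size $j$ has $w\ge j-1$. By Proposition 3.1, the expected number of candidate blocks of size $j\ge2$ is at most
$$kC^j\exp(-pj^2/4)\le k\exp\big((\ln C)^2/p\big).$$
Summing over $j$ and applying Markov's inequality, whp there are at most $k^3\exp(O(k^2/e))$ candidate blocks. ∎

## 5. Instances below the Critical Density

Call an at-most constraint *flawed* if its scope contains a clique of size $r+1$. A flawed constraint makes the instance unsatisfiable. In this section, we show that for $\alpha<\alpha^*$ there is whp no other obstruction. Sections 5.1–5.3 do not assume $\alpha<\alpha^*$, and we will use them again in Section 6.

### 5.1 Local Properties

**Proposition 5.1.** *Fix $R$, and let $p\le k^{-1/\kappa}\ln k$. Then whp the following hold.*

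*(i) Every step lies in at most $\ln k$ at-most and at-least scopes, and has degree at most $k/\ln k$ in $G$.*

*(ii) Every ball of radius $R$ spans at most $\kappa$ edges of $G$.*

*(iii) Every clique $K$ of size $r+1$ has $w(K)\le r$.*

*(iv) At most $k/\ln k$ edges of $G$ join steps at distance at most $R$.*

*(v) Every at-least scope contains at most one pair of steps at distance at most $R$.*

*Proof.* A given step lies in at least $m$ scopes with probability at most $\binom{2\gamma}{m}(q/k)^m$, and has degree at least $m$ with probability at most $\binom kmp^m$. These bounds are $o(1/k)$ for $m=\lceil\ln k\rceil$ and $m=\lceil k/\ln k\rceil$, respectively. This proves (i).

By Proposition 3.1, the expected number of sets $K$ of size $r+1$ with $w(K)\ge r+1$ is $O(1)$. Each is a clique with probability at most $p^\kappa=o(1)$. This proves (iii).

Now fix $H$ satisfying the bound in (i), so that balls of radius $R$ have $(\ln k)^{O(1)}$ steps. Then (ii) fails with probability at most $k(\ln k)^{O(1)}p^{\kappa+1}=o(1)$. The expected number of edges counted in (iv) is at most $kp(\ln k)^{O(1)}=o(k/\ln k)$.

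If an at-least scope violates (v), its steps can be ordered so that two of them each lie within distance $R$ of an earlier one. This has probability at most $(\ln k)^{O(1)}/k^2$, and there are $O(k)$ scopes. ∎

### 5.2 Constructing an Eligible Pattern

Given an integer $t\ge4$, put
$$b_0=(\ell+1)(\ell t+1),\qquad R=8\kappa t+b_0,\qquad b=qR.$$
An edge of $G$ is *short* if its ends are at distance at most $b_0$. Let $X_0$ be the set of ends of short edges. A block is *local* if it is independent, has at most $b$ steps, and any two of its steps are at distance at most $R$.

We first show how to satisfy constraints that have enough room away from $X_0$. The existence of such bounded blocks also follows from the theorem of Roberts (2016) on tree matchings. We include a short algorithmic proof.

**Proposition 5.2.** *Let $X_0\subseteq Y\subseteq S$ and $D\subseteq H$. Suppose that $|N(F)\setminus Y|\ge(\ell+1/t)|F|$ for all $F\subseteq D$. Then $N(D)\setminus Y$ can be partitioned in polynomial time into local blocks so that every scope of $D$ has at least $\ell+1$ steps in one block.*

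Note that such a scope meets at most $q-\ell=r$ blocks, however its other steps are placed.

*Proof.* By the max-flow min-cut theorem, there are weights $f(c,s)\ge0$, for $c\in D$ and $s\in T_c\setminus Y$, that sum to $\ell+1/t$ at each constraint and to at most 1 at each step. If the bipartite graph of positive weights contains a cycle, alternately increase and decrease the weights around it until one vanishes. Repeating this, we obtain a forest.

Root each tree at a step. Every constraint has at least $\ell+1$ neighbours, so it has a parent and at least $\ell$ children. Call it *light* if it has exactly $\ell$ children. Start with singleton blocks. For each light constraint, merge its parent with its children. For each other constraint, merge $\ell+1$ of its children. Now every scope has $\ell+1$ steps in one block, and all blocks are connected.

For a step $s$, let $F_s$ be the set of light constraints reachable from $s$ by downward paths on which all constraints are light. In the forest, $F_s$ has at most $\ell|F_s|+1$ neighbours. Thus
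$$(\ell+1/t)|F_s|\le\ell|F_s|+1,$$
and so $|F_s|\le t$. The set consisting of $s$ and the children of the constraints in $F_s$ therefore has at most $\ell t+1$ steps. Every block is one such set or the union of $\ell+1$ of them, so it has at most $b_0$ steps.

An edge of $G$ inside a block would be short. This is impossible, because the blocks avoid $X_0$. ∎

We next isolate the constraints that lack this room. Suppose that, for some $M$,
$$|N(F)|\ge(\ell+2/t)|F|\qquad\text{for all }F\subseteq H\text{ with }|F|\le M.\tag{2}$$
For $X\subseteq S$, define
$$\phi_X(F)=(\ell+1/t)|F|-|N(F)\setminus X|.$$
By (2),
$$|F|\le M\ \text{ and }\ \phi_X(F)\ge0\quad\Longrightarrow\quad|F|\le t\,|N(F)\cap X|.\tag{3}$$
Also, if $Z\cap F=\emptyset$ and $Y=X\cup N(Z)$, then
$$\phi_X(Z\cup F)-\phi_X(Z)=(\ell+1/t)|F|-|N(F)\setminus Y|.\tag{4}$$

**Proposition 5.3.** *Assume (2), properties (ii) and (iii) of Proposition 5.1, and that no constraint is flawed. Let $Z$ maximise $\phi_{X_0}$ among sets of size at most $M$. Given $Z$, we can partition $X_0\cup N(Z)$ in polynomial time into local blocks so that every scope of $Z$ meets at most $r$ blocks.*

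*Proof.* Join two constraints of $Z$ if their scopes intersect. Let $Z'$ be a component of this graph, and put $z=|Z'|$. The function $\phi_{X_0}$ is additive over components, so the choice of $Z$ gives $\phi_{X_0}(Z')\ge0$. By (3), $N(Z')$ contains at least $z/t$ steps of $X_0$.

A walk around a spanning tree lists $Z'$ in a sequence of length at most $2z$ in which consecutive scopes intersect. Cut it into at most $2z/(8\kappa t)+1$ segments of length at most $8\kappa t$. The scopes of one segment, and all short edges touching them, lie in a ball of radius $R$. By (ii), these scopes contain at most $2\kappa$ steps of $X_0$. Therefore
$$\frac zt\le2\kappa\Big(\frac{2z}{8\kappa t}+1\Big),$$
which gives $z\le4\kappa t$. So every non-empty independent subset of $N(Z')$ is local, and $N(Z')$ spans at most $\kappa$ edges of $G$.

If $G[N(Z')]$ is $r$-colourable, take its colour classes as blocks. Otherwise it has a subgraph of minimum degree at least $r$. Since there are at most $\binom{r+1}2$ edges, this subgraph is a clique $K$ of size $r+1$, and there are no other edges.

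No at-most scope contains $K$. If each of the sets $K\setminus\{s\}$, $s\in K$, were contained in an at-most scope, these $r+1$ scopes would be distinct. Then $w(K)\ge(r+1)(r-1)>r$, contrary to (iii). So choose $s\in K$ such that no at-most scope contains $K\setminus\{s\}$. Make the $r$ steps of $K\setminus\{s\}$ singletons, and put the rest of $N(Z')$ in one block. These $r+1$ blocks are independent, and no at-most scope meets all of them.

Do this for every component, and make the remaining steps of $X_0$ singletons. The components have bounded size, so this takes polynomial time. ∎

### 5.3 Authorisations

**Proposition 5.4.** *Fix an integer $m\ge1$ and put $\theta_m=4^{-m}/6$.*

*(a) Whp every pattern with at most $\theta_mk$ blocks, each of size at most $m$, is authorised.*

*(b) Any given pattern with at most $k-k/\ln^2k$ blocks, each of size at most $m$, is authorised with probability $1-o(1)$, uniformly over such patterns.*

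*Proof.* A random list of size $j\ge m$ contains a given set of at most $m$ steps with probability at least $((j-m)/k)^m$. For large $k$, we have $j\ge k/4+m$ with probability at least $1/3$. So a user is authorised for the set with probability at least $2\theta_m$.

(a) By the Chernoff bound and a union bound, whp every such set has at least $\theta_mn\ge\theta_mk$ authorised users. Match the blocks greedily.

(b) Consider an infinite sequence of independent random users. Give each in turn an unmatched block for which it is authorised, and call the user *wasted* if there is none. Stop when all blocks are matched.

Suppose that at least $\sqrt k$ blocks remain. With probability $1-O(k^{-1/(4m)})$, the next list has size at least $k^{1-1/(4m)}+m$. Given such a size, the number of remaining blocks contained in the list has mean at least $k^{1/4}$. The events that two disjoint blocks lie in the list are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, the number is zero with probability at most $k^{-1/4}$. Thus the user is wasted with probability $O(k^{-1/(4m)})$.

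Each of the last $\sqrt k$ blocks costs $O(1)$ wasted users in expectation. The expected total waste is therefore $O(k^{1-1/(4m)})$. By Markov's inequality, the waste is whp less than $k/\ln^2k$, and then the first $k\le n$ users suffice. ∎

### 5.4 Position of the Phase Transition

**Theorem 5.5.** *Let $\alpha<\alpha^*$, and let $e=e(k)$ be arbitrary. There is a polynomial-time algorithm that whp finds either a flawed constraint or a valid pattern on $S$. Moreover,*
$$\Pr[\text{the instance is satisfiable}]=\exp\Big(-\binom q{r+1}\gamma p^\kappa\Big)+o(1).$$

*Proof.* Put $\mu=\binom q{r+1}\gamma p^\kappa$. We first show that, with probability $\exp(-\mu)+o(1)$, no constraint is flawed. By passing to subsequences, we may assume that $\mu\to\mu_0\in[0,\infty]$. If $\mu_0=0$, a union bound suffices.

Let $0<\mu_0<\infty$, and suppose for the moment that the edges of $G$ appear independently with probability $p$. A given constraint is flawed with probability $\binom q{r+1}p^\kappa(1+O(p))$. The expected number of at-most scopes sharing two steps with another is $O(1)$, so whp none of these is flawed. Given $H$, the other constraints are flawed independently. Hence the probability of having no flaw tends to $\exp(-\mu_0)$.

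The graph with exactly $e$ edges can be coupled to lie whp between two such graphs with edge probabilities $(1\pm o(1))p$. Having a flaw is monotone in $G$, so the same limit holds for it. The case $\mu_0=\infty$ follows by monotonicity in $e$.

If $p>k^{-1/\kappa}\ln k$, there is thus whp a flawed constraint, which is found by inspection. So let $p\le k^{-1/\kappa}\ln k$, and take $t$ from Proposition 3.3(a). Whp, (2) holds with $M=\gamma$ and the conclusions of Proposition 5.1 hold. Assume this, and assume that no constraint is flawed.

Find $Z\subseteq H$ maximising $\phi_{X_0}$, and partition $Y=X_0\cup N(Z)$ by Proposition 5.3. By (4) and the choice of $Z$, Proposition 5.2 applies to $Y$ and $D=H\setminus Z$. Add the blocks it gives, and make any remaining steps singletons.

The resulting pattern satisfies every at-most constraint. Its blocks are local, so it satisfies every not-equals constraint. By Proposition 5.1(v), every at-least scope meets at least $q-1\ge r$ blocks. So the pattern is eligible.

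Every at-most scope contains a step of a non-singleton block. By Proposition 5.1(i), there are at least $\gamma/\ln k$ such steps, so there are at most $k-\gamma/(2\ln k)$ blocks. The pattern was constructed without looking at the lists. By Proposition 5.4(b), it is unauthorised with probability $o(1)$. Bipartite matching then finds the users. ∎

Theorems 4.2 and 5.5 immediately give our main result.

**Theorem 5.6.** *Let $n\ge k$ and $\gamma/k\to\alpha\in(0,\infty)$.*

*(a) If $\alpha<\alpha^*$, then*
$$e_{50}\sim\frac12\bigg(\frac{\ln2}{\alpha\binom q{r+1}}\bigg)^{1/\kappa}k^{2-1/\kappa}.$$
*If $\alpha>\alpha^*$, then $e_{50}=O(k)$.*

*(b) If $e/k\to\infty$ and $e=o(k^{2-1/\kappa})$, then the instance is whp satisfiable for $\alpha<\alpha^*$ and whp unsatisfiable for $\alpha>\alpha^*$.*

*(c) If $e=\lceil dk\rceil$ for a constant $d\ge\exp(L)$, then the instance is whp satisfiable for $\alpha<\alpha^*$ and whp unsatisfiable for $\alpha\ge\alpha^*+L/\ln d$.*

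This behaviour is not captured by counting patterns, as in the estimate of Karapetyan et al. (2019, Appendix B), which they tested only near $\gamma=k$. Let $q=5$ and $r=3$. For fixed $\sigma\in(0,1)$, there are $k^{(1-\sigma+o(1))k}$ patterns with $\lfloor\sigma k\rfloor$ blocks. The estimate charges a factor $\Theta(k^{-2})$ for each at-most constraint, and only $\exp(-O(k))$ for all other constraints together. It therefore predicts satisfiability for every $\alpha<1/2$ and every $e$.

## 6. Analysis of Pattern Backtracking

In this section, we bound the size of search trees for a class of algorithms containing PBT.

**Definition 6.1.** A *pattern search with lookahead $m$* starts from the empty pattern. At a node holding a pattern on $T\ne S$, it selects a step $s\notin T$ by an arbitrary rule. The children are obtained by adding $s$ to an existing block or to a new one. A node holding a pattern on $T$ may be pruned only if the pattern has no valid extension to some $T'\supseteq T$ with $|T'\setminus T|\le m$. To refute an instance, the search must exhaust its tree.

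PBT prunes a pattern when it is unauthorised or when some single constraint can no longer be satisfied. It therefore has lookahead $q$.

The proof below maintains a closure of the selected steps, a standard device in lower bounds for backtracking (e.g., Alekhnovich, Hirsch, & Itsykson, 2005). The factor $\log k$ in the exponent comes from merging unrelated blocks.

**Theorem 6.2.** *Let $\alpha>0$ be arbitrary and $e=o(k^{2-1/\kappa})$. There is $\delta=\delta(q,r,\alpha)>0$ such that whp no pattern search with lookahead $\delta k$ refutes the instance with fewer than $2^{\delta k\log_2k}$ nodes.*

*Proof.* Use the notation of Section 5.2 with $t=4$. Take $\beta$ from Proposition 3.2 with $a=\alpha+1$, and put
$$M=\lfloor\min\{\beta,\theta_{2b}\}\,k/q\rfloor.$$
Whp (2) holds, as do the conclusions of Proposition 5.1 and of Proposition 5.4(a) with $m=2b$. By a union bound, whp no constraint is flawed. Assume all this.

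A *position* is a triple $(X,Z,\mathcal P)$ with the following properties, where $Y=X\cup N(Z)$.

1. $X_0\subseteq X$ and $|X|\le M/8$.
2. $|Z|\le M$ and $\phi_X(Z)\ge0$, and no superset of $Z$ of size at most $M$ has a larger value of $\phi_X$.
3. $\mathcal P$ partitions $Y$ into independent blocks of size at most $2b$, and every scope of $Z$ meets at most $r$ blocks.
4. Two steps that share both a block and an at-least scope are at distance at most $R$.

Since $|X_0|=o(k)$ by Proposition 5.1(iv), Proposition 5.3 gives an initial position with $X=X_0$.

*The pattern of a position is valid.* By (3), $|Z|\le4|X|\le M/2$. By (4) and property 2,
$$|N(F)\setminus Y|\ge(\ell+1/4)|F|\qquad\text{for all }F\subseteq H\setminus Z\text{ with }|F|\le M/2.\tag{5}$$
In particular, every at-most constraint with scope inside $Y$ belongs to $Z$. With Proposition 5.1(v), this shows that $\mathcal P$ is eligible. Also $|Y|\le qM\le\theta_{2b}k$, so $\mathcal P$ is authorised.

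*Extending a position.* Suppose that $|X|+1\le M/8$, and let $s$ be any step. Put $X'=X\cup\{s\}$, and let $Z'$ maximise $\phi_{X'}$ among supersets of $Z$ of size at most $M$. Then
$$\phi_{X'}(Z')\ge\phi_{X'}(Z)\ge\phi_X(Z)\ge0,$$
so $|Z'|\le M/2$ by (3). By (5), Proposition 5.2 applies to $Y$ and $D=Z'\setminus Z$. Add its blocks to $\mathcal P$, and add $\{s\}$ if $s$ is still uncovered. This gives a position in which the old blocks are unchanged and the new ones are local.

*Merging blocks.* If $s\notin Y$, then $s$ lies in a new block $B$. We may merge $B$ with any old block of size at most $b$, provided that no edge of $G$ and no at-least scope meets both. Properties 1–4 are preserved. By Proposition 5.1(i), the proviso excludes at most $b(k/\ln k+q\ln k)=o(k)$ old blocks.

*Counting nodes.* Say that a position *represents* a node with a pattern on $T$ if $T\subseteq Y$ and that pattern is the restriction of $\mathcal P$. If $|X|\le M/16$, such a node cannot be pruned with lookahead $M/16$. Indeed, extending the position by the steps of $T'\setminus T$, one at a time, gives a valid extension to $T'$.

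Put $h=\lfloor M/32\rfloor$. We descend from the root, which is represented by the initial position. If the search selects $s\in Y$, we move to the child represented by the current position. If it selects $s\notin Y$, we call the move *fresh*, extend the position by $s$, and move to the child represented by the result. Since $T\subseteq Y\ne S$, another fresh move always occurs eventually.

In the first $h$ fresh moves we do not merge, and we call the block of the selected step an *anchor*. This gives $h$ distinct anchors, each of size at most $b$ and each containing a step of $T$.

In each of the next $\lfloor h/2\rfloor$ fresh moves, we merge the block of the selected step with an anchor not yet used. There are at least $h/2-o(k)\ge h/3$ choices, and different choices lead to different children. Throughout, $|X|\le o(k)+3h/2\le M/16$, so no node that we reach is pruned. The tree therefore has at least
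$$(h/3)^{\lfloor h/2\rfloor}=2^{\Omega(k\log k)}$$
nodes. The theorem follows for sufficiently small $\delta$. ∎

There are only $2^{O(k\log k)}$ patterns, so the bound is tight up to the constant in the exponent. By Theorem 5.6(a), it applies to the instances $\mathit{WIG}(k,10k,e_{50},k)$ of Karapetyan et al. (2019).

This growth is avoidable on those instances. There are only $2^{O(k)}$ ways to choose a satisfying partition of every at-most and at-least scope. Each choice leaves an instance with only equals and not-equals constraints, which can be solved in time $2^{O(k)}n^{O(1)}$ (Crampton, Gutin, & Yeo, 2013). When $\alpha>\alpha^*$ and $e/k\to\infty$, Theorem 4.2 whp reduces the time further, to $2^{o(k)}$.

## 7. Conclusion

We determined the limiting probability of satisfiability of the WSP benchmark when $e/k\to\infty$ and $\gamma/k$ tends to a positive limit other than $\alpha^*$. Its PT there consists of two different transitions. Adding not-equals constraints below $\alpha^*$ gives a coarse transition, caused by a single flawed constraint, at which almost all instances are easy. Adding at-most constraints while $e=o(k^{2-1/\kappa})$ gives a sharp transition at $\alpha^*$, caused by a global shortage of steps. Thus a 50% satisfiability rate does not by itself make these instances hard.

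### 7.1 Future Directions

For $\alpha>\alpha^*$, including the experimental choice $\gamma=k$, we have not proved a lower bound on $e_{50}$, or that $e_{50}/k$ converges. For $q=5$ and $r=3$, we conjecture that Theorem 4.2 has the right form near $\alpha^*$, so that $\ln(e_{50}/k)$ is of order $1/(\alpha-\alpha^*)$ for large $k$.

It is also open whether instances just above the sharp transition can be refuted in polynomial time. Finally, our results are asymptotic. Experiments are needed to tell whether the certificate of Proposition 4.1 is a useful pruning rule at practical values of $k$.

## References

Achlioptas, D., Molloy, M., Kirousis, L., Stamatiou, Y., Kranakis, E., & Krizanc, D. (2001). Random constraint satisfaction: A more accurate picture. *Constraints*, 6(4), 329–344.

Alekhnovich, M., Hirsch, E. A., & Itsykson, D. (2005). Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *Journal of Automated Reasoning*, 35, 51–72.

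Bohman, T., & Kim, J. H. (2006). A phase transition for avoiding a giant component. *Random Structures & Algorithms*, 28(2), 195–214.

Cohen, D., Crampton, J., Gagarin, A., Gutin, G., & Jones, M. (2014). Iterative plan construction for the workflow satisfiability problem. *Journal of Artificial Intelligence Research*, 51, 555–577.

Cohen, D., Crampton, J., Gagarin, A., Gutin, G., & Jones, M. (2016). Algorithms for the workflow satisfiability problem engineered for counting constraints. *Journal of Combinatorial Optimization*, 32(1), 3–24.

Connamacher, H., & Molloy, M. (2012). The satisfiability threshold for a seemingly intractable random constraint satisfaction problem. arXiv:1202.0042.

Crampton, J., Gutin, G., & Yeo, A. (2013). On the parameterized complexity and kernelization of the workflow satisfiability problem. *ACM Transactions on Information and System Security*, 16(1), 4:1–4:31.

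Gutin, G., & Wahlström, M. (2016). Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. *Information Processing Letters*, 116(3), 223–226.

Karapetyan, D., & Gutin, G. (2021). Solving the workflow satisfiability problem using general purpose solvers. arXiv:2105.03273.

Karapetyan, D., Parkes, A. J., Gutin, G., & Gagarin, A. (2019). Pattern-based approach to the workflow satisfiability problem with user-independent constraints. *Journal of Artificial Intelligence Research*, 66, 85–122. arXiv:1604.05636.

Lelarge, M. (2012). A new approach to the orientation of random hypergraphs. arXiv:1201.5335. Preliminary version in SODA 2012.

Roberts, A. (2016). Tree matchings. arXiv:1612.01694.

Spöhel, R., Steger, A., & Thomas, H. (2010). Coloring the edges of a random graph without a monochromatic giant component. *Electronic Journal of Combinatorics*, 17(1).

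Wang, Q., & Li, N. (2010). Satisfiability and resiliency in workflow authorization systems. *ACM Transactions on Information and System Security*, 13(4), 40:1–40:35.
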